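# Predicting Mean Flows Is PSPACE-Hard: A Wall-Driven Planar Navier–Stokes Computer at Fixed Reynolds Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural surrogates such as ISLA map the boundary of a flow to its time-averaged interior at a cost linear in the size of the boundary. We show that no map of polynomial cost is accurate on all such problems unless PSPACE ⊆ P/poly. This holds in two dimensions, at one fixed Reynolds number, and at one fixed root-mean-square tolerance. We construct a closed channel of $n$ chambers in which the incompressible Navier–Stokes equations run a given linear-space Turing machine. There is no body force, and every wall is impermeable. The fluid starts at rest and is driven by small circular posts whose surfaces slide, steadily after a fixed start-up time. The input selects one of finitely many sliding patterns in each chamber. Once the machine halts, its answer stays in the velocity field of every chamber. The Reynolds number, based on the chamber size, and the tolerance are independent of $n$, but we do not estimate them. The hard flows may take exponentially long to settle.

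## 1. Introduction

A surrogate for a boundary-driven flow receives the walls and their motion and returns the field inside. ISLA (Sharpe, 2026) does this at linear cost, and it is designed so that its answer does not depend on the frame, the units, or the mesh. Most of its three-dimensional flow targets are time averages. It is accurate on the layouts that it was trained on, and much less accurate on layouts that were held out.

The design is modeled on linear boundary-value problems, where a boundary integral gives the interior field. For the Navier–Stokes equations it raises a basic question. The boundary determines the flow that develops from rest, but can the long-time average of that flow be obtained from the boundary cheaply, for every layout? Some difficulty is expected as the Reynolds number grows or the tolerance shrinks. We therefore fix both, and we allow only geometries assembled from a finite list of parts.

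Even then the problem is PSPACE-hard. More training data, more parameters, and exact symmetries cannot overcome this as long as inference has polynomial cost, unless every polynomial-space problem has polynomial-size circuits.

The proof rests on three ideas. *First, one chamber can hold a prescribed quadratic system.* Concentric shear layers give a vortex as many neutral modes as we like, and small changes of the vortex set their linear and quadratic interactions. *Second, a narrow neck transmits one number.* That is enough for neighboring chambers to exchange bits without a common clock. *Third, sliding posts can replace forces.* We design the flow with damping and a body force, and then obtain both from the boundary.

**Contributions.** We prove that planar wall-driven Navier–Stokes flow simulates any linear-space machine, with geometry, viscosity, wall speeds, and noise margin independent of the tape length (Theorem 1). We deduce that predicting mean flows to a fixed tolerance is PSPACE-hard (Theorem 2). The estimates hold for all time and for every number of chambers.

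## 2. What a Surrogate Has to Predict

**Setting.** On a smooth bounded domain in $\mathbb R^2$ we consider

$$\partial_t u+u\cdot\nabla u-\nu\Delta u+\nabla p=0,\qquad \operatorname{div}u=0. \tag{1}$$

The velocity on the boundary is prescribed. It is smooth, tangential, zero for $t\le0$, and independent of time for $t\ge2$. The fluid is at rest for $t\le 0$. This problem has a unique global smooth solution (Temam, 1977).

**Mean flows.** A *mean flow* $\bar u$ is a weak $L^2$ limit point of $T^{-1}\int_0^T u\,dt$ as $T\to\infty$. A prediction has *error at most* $\varepsilon_0$ if its root-mean-square distance from some mean flow, over the fluid, is at most $\varepsilon_0$. Predictions are piecewise constant on a rational grid, with rational values.

**Surrogates.** We model a surrogate of polynomial cost as a family of polynomial-size Boolean circuits. This covers networks with polynomially many parameters, tokens, layers, and bits of precision. It places no limit on training.

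**Machines and types.** A *machine* is a deterministic one-tape Turing machine that, on input $z\in\{0,1\}^n$, uses only those $n$ tape cells and halts. It may use a larger alphabet and recognize the two ends. Let $T(z)$ be its number of steps. Quantified Boolean formulas can be evaluated in linear space, so some machine decides a PSPACE-complete language (Stockmeyer and Meyer, 1973).

The *type* $\tau(k)$ of position $k$ records $z_k$, the residue of $k$ modulo 3, and whether $k$ is the left or right end. There are finitely many types.

## 3. The Construction

We first work with the damped and forced equation

$$\partial_t u+u\cdot\nabla u+(1-\nu\Delta)u+\nabla p=f,\qquad\operatorname{div}u=0, \tag{2}$$

with $u=0$ on the boundary. Below, equations for velocity fields are understood modulo gradients. We write $\mathcal V$ for the divergence-free fields in $H^1_0$, $\langle\cdot,\cdot\rangle$ for the bilinear $L^2$ pairing, and

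$$L_Vw=V\cdot\nabla w+w\cdot\nabla V .$$

### 3.1. A Lattice That Runs the Machine

The flow will follow a system of the form

$$a_k'=h_{\tau(k)}+J_{\tau(k)}a_k+Q(a_k)+\beta\,(\alpha\cdot a_{k-1}+\alpha\cdot a_{k+1}),\qquad 1\le k\le n, \tag{3}$$

where $a_0=a_{n+1}=0$ and $Q$ is homogeneous quadratic. The vectors $a_k$ lie in a finite-dimensional space that contains a subspace $E=\mathbb R^D$. Given a homogeneous quadratic map $Q_*:E\to E$, we call $(Q,\alpha,\beta)$ *adapted* to $Q_*$ if $Q|_E=Q_*$, the form $\alpha|_E$ is the first coordinate, and $\beta\notin E$.

**Proposition 1 (Program).** For every machine there are $D$ and $Q_*$ with the following property. For any adapted data there are $h_\tau$, $J_\tau$, an affine function $\mathsf{out}$, and constants $C_0,\eta_0>0$, all independent of $n$ and $z$, such that the following holds. Let $|a_k(0)|\le\eta_0$, and let (3) hold up to an error of at most $\eta_0$ in each cell on a time interval starting at 0. On that interval $|a_k|\le C_0$. After time $C_0(n+T(z))$, every cell has $\mathsf{out}(a_k)\ge\frac34$ if $z$ is accepted and $\mathsf{out}(a_k)\le-\frac34$ if it is rejected.

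### 3.2. A Chamber with Prescribed Interactions

A chamber is a disc of radius $R$ that contains a vortex $U$. The linearization of (2) at $U$ is $\partial_tw+\mathcal Aw=0$, with $\mathcal A=1-\nu\Delta+L_U$.

Suppose that $0$ is a semisimple eigenvalue of $\mathcal A$. Let $\varphi=(\varphi_i)$ and $\psi=(\psi_i)$ be dual bases of $\ker\mathcal A$ and $\ker\mathcal A^*$, and write $\varphi a=\sum_i a_i\varphi_i$. At the boundary points $(\pm R,0)$ we record the wall shears

$$\alpha_\pm\cdot a=e_2\cdot\partial_{\mathbf n}(\varphi a),\qquad (\beta_\pm)_i=e_2\cdot\partial_{\mathbf n}\psi_i ,$$

where $\mathbf n$ is the outer normal.

**Proposition 2 (Chamber).** For every $D$ and $Q_*$ there are $\nu$, $R$, adapted data $(Q,\alpha,\beta)$ on $\mathbb R^{2D+2}$, and smooth divergence-free fields $U_\varepsilon$ compactly supported in the disc, such that for small $\varepsilon>0$:

1. Zero is a semisimple eigenvalue of $\mathcal A$ of multiplicity $2D+2$, and the rest of the spectrum has positive real part.
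2. Every matrix has the form $a\mapsto-\langle L_V\varphi a,\psi\rangle$ for some smooth, compactly supported, divergence-free $V$.
3. For suitable dual bases, as $\varepsilon\to0$,
$$-\langle\varphi a\cdot\nabla\varphi a,\psi\rangle\to Q(a),\qquad \beta_+\otimes\alpha_-\to\beta\otimes\alpha,\qquad \beta_-\otimes\alpha_+\to\beta\otimes\alpha .$$

### 3.3. Necks

Let $B_k$ be the disc of radius $R$ centered at $(2Rk,0)$, and let $C_k$ be its circumscribed square, which we call a *cell*. At each point $p$ where two discs touch, open a neck that contains $B(p,\delta)$ and lies in $B(p,2\delta)$. We take all necks congruent and the resulting channel $\mathcal D_n$ smooth and simply connected.

A neck couples the neutral modes of its two chambers at a rate $\mu$ of order $\delta^2$. We perturb the vortex in chamber $k$ by $\mu V_{\tau(k)}$ and add a force $\mu^2g_{\tau(k)}$. Disturbances of size $\mu$ then obey (3) in the slow time $\mu t$.

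### 3.4. Sliding Posts

Finally, we place circular posts on a grid of spacing $\ell$, each of radius $\ell\exp(-4\pi\nu/\ell^2)$. Their drag supplies the damping in (2). The surface of a post at $x$ slides with about twice the tangential component of $f(x)$, which supplies the force. The outer wall stays at rest.

The parameters are fixed in the order $(D,Q_*)$, $(\nu,R)$, $(h_\tau,J_\tau)$, $\varepsilon$, $\delta$, $\ell$. None depends on $n$.

## 4. Guarantees

**Theorem 1 (Simulation).** For every machine there are a viscosity $\nu$, a chamber with posts and necks as above, and one sliding motion of the posts for each type, with the following property. There are also a rational step function $\Phi$ with values in $\mathbb R^2$, supported in the fluid part of a chamber, rational numbers $c_\tau$, and constants $C,\eta>0$.

For every $n\ge2$ and $z\in\{0,1\}^n$, let $u$ solve (1) from rest in the channel of $n$ chambers, with motion $\tau(k)$ in chamber $k$. Let $\Phi_k$ be the translate of $\Phi$ to that chamber. Then $\|u(t)\|_{L^2(C_k)}\le C$ for all $k$ and $t$. For all $k$ and all $t\ge C(n+T(z))$,

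$$\int u(t)\cdot\Phi_k-c_{\tau(k)}\quad\begin{cases}\ge\ \ \,1/2&\text{if } z \text{ is accepted},\\ \le-1/2&\text{if } z\text{ is rejected}.\end{cases} \tag{4}$$

The conclusions persist if a smooth body force $F$ is added to (1), provided that $F=0$ for $t\le0$ and $|F|+|\partial_tF|\le\eta$.

**Theorem 2 (Hardness).** There is one family of channels as in Theorem 1, and one $\varepsilon_0>0$, for which predicting a mean flow with error at most $\varepsilon_0$ is PSPACE-hard. No polynomial-time algorithm does so unless P = PSPACE. No surrogate of polynomial cost does so unless PSPACE ⊆ P/poly.

*Proof of Theorem 2.* Apply Theorem 1 to a machine for a PSPACE-complete language. The channel for $z$ is written down by concatenating $n$ parts from a finite list. Every mean flow satisfies (4).

The channel has area $O(n)$. By the Cauchy–Schwarz inequality, replacing $\bar u$ by a prediction with error $\varepsilon_0$ changes

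$$\frac1n\sum_k\Big(\int\bar u\cdot\Phi_k-c_{\tau(k)}\Big)$$

by at most $C\varepsilon_0$. Choose $\varepsilon_0$ to make this less than $1/2$. The sign of the sum, which is computed from the prediction in polynomial time, then decides $z$. ∎

The size of the output is not the obstacle. The proof of Theorem 1 bounds $u$ in $H^{3/4}$ on each cell, so a grid with $O(n)$ points resolves $\bar u$ to the required tolerance.

## 5. Related Work

Moore (1991) asked whether fluids can compute, and Tao (2016) built logic gates from quadratic mode interactions in an averaged Navier–Stokes equation. Turing-complete particle paths are known for steady Euler flows (Cardona et al., 2021, 2023) and for steady Navier–Stokes flows on manifolds with a deformed metric (Dyhr et al., 2025). Recent preprints encode halting in flows on the three-torus by means of a body force (OpenAI, 2026). In Theorem 1 the fluid obeys the unforced equation in the Euclidean plane. The velocity field itself holds and updates the tape, with a noise margin independent of the tape length.

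Prescribing the dynamics of neutral modes is the realization method of Poláčik (1995), which Vakulenko and Sudakov (2016) applied to convection. Mielke and Zelik (2009) reduce weakly interacting localized structures to lattice equations. We also use the classical instability of an annulus of vorticity (Michalke and Timme, 1967), switching networks of the kind introduced by Glass and Kauffman (1973), and the drag of many small obstacles (Allaire, 1991).

Slice-attention models are universal approximators (Wen and Mishra, 2026). This is consistent with Theorem 2, because universality places no polynomial bound on the size of the model.

## 6. Limitations and Conclusion

**Limitations.** The result concerns the worst case, and it says nothing about errors on any particular dataset. Our limit arguments give no usable values for the Reynolds number or the tolerance. The posts do work on the fluid, so passive bodies in a uniform stream are not covered. The construction is planar, and we do not treat its stability under three-dimensional disturbances. The hard flows may need exponential time to reach their final pattern. We do not claim that the stationary problem has a unique solution, which Sharpe (2026) assumes in his analysis of invariances.

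**Conclusion.** In these channels the boundary determines the whole flow from rest, and its mean can be written down to the required tolerance in space linear in the boundary. Computing that mean is nevertheless PSPACE-hard. Unless PSPACE ⊆ P/poly, a guarantee that a polynomial-cost surrogate reaches any prescribed tolerance needs hypotheses beyond bounded Reynolds number, bounded local geometry, and symmetry.

---

**Appendix overview.** Sections A.1 and A.2 prove Propositions 1 and 2. Section A.3 gives a linear estimate that is uniform in the number of chambers. Section A.4 derives the lattice equation from (2), and Section A.5 passes from (2) to (1) and proves Theorem 1.

## A. Proofs

### A.1. Proof of Proposition 1

**One change at a time.** Let the machine finish by writing its answer into every tape cell. We represent it by a row of finite automata with a common initial state. The next state of a cell depends on its type, its state, and the states of its neighbors. The left end starts the head.

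A move of the head takes four changes. The active cell offers the head, its neighbor receives it, the first cell becomes idle, and the neighbor becomes active. Thus exactly one cell wants to change at each step, until the computation ends.

Add to each state a counter modulo 3, incremented at every change, and assign one bit to each of the resulting $d$ states. A cell changes by setting its new bit and then clearing its old one. The counter tells which of two set bits is older. A cell waits while a neighbor has two bits set.

Each bit now has a target value determined by its cell's type and the bits of three adjacent cells. Until the end, exactly one bit differs from its target. Two flips of the same bit are at least three steps apart.

**A continuous system.** Represent bit $i\in\{0,\dots,d-1\}$ of cell $k$ by the sign of $x_{k,i}$. Let $H$ be the linear ramp from $0$ at $-0.01$ to $1$ at $0.01$, constant elsewhere. Set

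$$b_k=\sum_i2^{\,i+d(k\bmod3)}H(x_{k,i}),\qquad y_k=b_{k-1}+b_{k+1},$$

with $b_0=b_{n+1}=0$. When no neighboring variable is on the ramp, the integer $y_k$ determines the bits of both neighbors.

Choose functions $F_{\tau,i}$ on $[0,1]^d\times\mathbb R$ with values in $[-1,1]$. Take them multilinear in the first argument, piecewise linear in the second, and equal to the target sign on valid data. Consider

$$x_{k,i}'=\operatorname{clip}\big(10\,[F_{\tau(k),i}(H(x_k),y_k)-x_{k,i}]\big), \tag{5}$$

where clip truncates to $[-1,1]$. Allow errors of at most $\eta_1\le0.01$ in the equation and in the initial values $\pm1$. Then $|x_{k,i}|\le1.1$.

We claim that when the $j$-th flipping variable leaves the ramp, all signs are correct. Moreover, the variable flipped at step $j-1$ has modulus at least $0.3$, and all others except the $j$-th have modulus at least $0.5$.

Assume this for $j$. The next variable to flip has modulus at least $0.5$, so it needs time at least $0.48$ to reach the ramp. Meanwhile all targets are correct. Every other variable gains at least $0.47$ in modulus or ends with modulus at least $0.9$.

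The target of the flipping bit is the same before and after its flip. By multilinearity it is constant along the ramp, so the crossing takes time at most $0.021$. The other variables lose at most $0.03$ during the crossing and stay off their ramps. This proves the claim for $j+1$.

Each flip takes time less than 2. A bounded time after the last flip, all variables stay within $\eta_1$ of their targets. Let $\mathsf{out}$ be the sum of $(x_i+1)/2$ over accepting final states minus the same sum over rejecting ones. For small $\eta_1$ it is eventually within $1/8$ of $\pm1$.

**A quadratic system.** Approximate $b_k$ and the right side of (5) by polynomials $\hat b_\tau(x)$ and $\hat X_\tau(x,y)$, uniformly for $|x_i|\le2$ and for $y$ in a sufficiently large bounded interval. Shift $x$ so that it starts at zero.

In each cell introduce variables $v$ and $y$, and one variable $M$ for every monomial in $(x,y)$ of degree between 2 and the largest degree used. Factor each such monomial as $M_1M_2$, with factors of lower degree, and set

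$$v_k'=K(\hat b_\tau-v_k),\qquad y_k'=K(v_{k-1}+v_{k+1}-y_k),\qquad M'=K(M_1M_2-M),\qquad x_k'=\hat X_\tau .$$

Here $\hat b_\tau$ and $\hat X_\tau$ are written as affine functions of the new variables, all of which start at zero.

The auxiliary variables form a cascade of bounded length: the monomials in $x$, then $v$, then $y$, then the remaining monomials. While $x$ stays in the box, they and $x'$ are bounded independently of $K$ and $n$. By induction along the cascade, each is within $C(K^{-1}+e^{-Kt/2})$ of its intended value.

For large $K$, the variable $x$ moves by $O(K^{-1/2})$ up to time $K^{-1/2}$. Afterwards it solves (5) with error below $\eta_1$, so it never leaves the box. The same argument tolerates small errors in all equations and initial values.

Let $D$ be the number of variables per cell, listed with $v$ first. The quadratic part $Q_*$ does not depend on the type. Denote the constant and linear parts of a cell's own equation by $h_\tau$ and $J_\tau^*$.

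**Embedding.** Since $\beta\notin E$, there is a projection $\pi$ onto $E$ with $\pi\beta=Ke_y$. Put $J_\tau=J^*_\tau\pi-K'(I-\pi)$. While $a$ is bounded, $(I-\pi)a=O(\eta_0+1/K')$. Hence $\pi a$ solves the system above with an error of that size. Taking $K'$ large and $\eta_0$ small closes the bound on $a$ and proves the proposition. ∎

### A.2. Proof of Proposition 2

Put $N=D+1$, $x^\perp=(-x_2,x_1)$, and $\nabla^\perp=(-\partial_2,\partial_1)$. Use polar coordinates $(r,\vartheta)$. We begin with radial flows $U=\Omega(r)x^\perp$, whose vorticity is $\zeta=2\Omega+r\Omega'$.

The operator $L_U$ preserves each *sector* $m$, which consists of the fields $\nabla^\perp(\chi(r)e^{im\vartheta})$. It vanishes on sector 0, and sectors $\pm m$ are conjugate. In the plane, $\sigma$ with $\operatorname{Re}\sigma>0$ is an eigenvalue of $-L_U$ in sector $m\ge1$ exactly when Rayleigh's equation

$$\chi_{ss}-m^2\chi=q\chi,\qquad q=\frac{im\,\zeta_s}{\sigma+im\Omega},\qquad s=\log r, \tag{6}$$

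has a nonzero solution in $H^1(\mathbb R)$. The multiplicities agree, because the two operators differ by the invertible factor $\sigma+im\Omega$.

We use the operator Rouché theorem (Gohberg and Sigal, 1971). If an analytic Fredholm family is invertible on a contour, then every such family that is close enough in norm on the contour has the same total multiplicity of singular points inside it.

**Step 1: one ring.** Take $\zeta=1$ for $\rho<r<1$ and $\zeta=0$ elsewhere, and put $\omega_0=(1-\rho^2)/2$. The potential $q$ consists of two point masses. Equation (6) then says that $i\sigma$ is an eigenvalue of

$$\begin{pmatrix}1/2&-\rho^m/2\\ \rho^m/2&m\omega_0-1/2\end{pmatrix}.$$

Each sector therefore has at most one unstable eigenvalue. It is simple, and

$$4(\operatorname{Re}\sigma)^2=\rho^{2m}-(1-m\omega_0)^2 .$$

A transcendental $\rho$ gives a unique maximizing $m$. As $\rho\to1$, the right side tends to $0$ for fixed $m$ and to $e^{-2}$ for $m=\lceil1/\omega_0\rceil$. The maximizer thus tends to infinity.

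Now smooth each of the two jumps monotonically. In a fixed sector, $q$ converges as an operator $H^1\to H^{-1}$, so the unstable eigenvalues converge.

For large $m$ we need a bound that is uniform in the smo">thing. Let $\mathcal E=\int|\chi_s|^2+m^2|\chi|^2$ and $g=|\sigma+im\Omega|$. Test (6) with $\xi\bar\chi$, where $\xi$ is a fixed smooth function equal to $1$ near the first jump and $-1$ near the second. The imaginary part gives

$$m\operatorname{Re}\sigma\int|\zeta_s||\chi|^2g^{-2}\le C\mathcal E/m .$$

Next test with $\bar\chi$, and use the Cauchy–Schwarz inequality and $\sup|\chi|^2\le\mathcal E/m$:

$$\mathcal E\le m\int|\zeta_s||\chi|^2g^{-1}\le C\mathcal E\,(m\operatorname{Re}\sigma)^{-1/2}.$$

Hence $\operatorname{Re}\sigma\le C/m$, and slight smoothing preserves the unique fastest sector.

Passing to a subsequence of rings, we obtain smooth profiles $\Omega_1,\dots,\Omega_N$. Each vanishes near $0$ and is a positive multiple of $r^{-2}$ for $r>2$. The fastest eigenvalue $\sigma_j$ of $\Omega_j$ is simple and lies in sector $m_j$. All $m_j$ have the same parity, $m_1\ge2$, and $m_{j+1}>4m_j$.

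**Step 2: $N$ neutral modes.** Let $\xi_0$ be a smooth bump supported in $(-\frac12,\frac12)$ and equal to 1 near 0. Let $\xi_1$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Set

$$\Omega(r)=\xi_1(r/R_1)\sum_{j=1}^N\Big[A_j\,\Omega_j(re^{-jL})+c_j\,\xi_0(s/L-j)\Big].$$

Let $L$ be large, and then let $R_1$ be large. For $\operatorname{Re}\sigma\ge\frac12$ and fixed $m$, the potential $q$ is uniformly close to a sum of $N$ compactly supported potentials at mutual distance about $L$. The $j$-th is a translate of the potential of $A_j\Omega_j+c_j$. Their interaction through the Green function $e^{-m|s-s'|}/2m$ tends to zero.

The eigenvalues therefore converge, with multiplicity, to the union of those of the rings, each multiplied by $A_j$ and shifted by $-imc_j$. Only boundedly many sectors matter, since testing (6) with $\bar\chi$ gives $\operatorname{Re}\sigma\le\sup|\zeta_s|/m$.

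Let the parameters $(A_j,c_j)_j$ range over a small ball around the solution of $A_j\sigma_j-im_jc_j=1$. Sector $m_j$ then has one simple eigenvalue uniformly close to $A_j\sigma_j-im_jc_j$. All other eigenvalues with $m\ge1$ have real part at most $1-\kappa$, for some $\kappa>0$. By Brouwer's theorem, some parameter makes these $N$ eigenvalues exactly 1. We call such a parameter *neutral*, since $1+L_U$ then has a kernel of real dimension $2N$.

On a fixed annulus $\mathcal Z$ outside all rings and bumps and inside $r=R_1$, we have $\Omega=\Gamma/r^2$ with $\Gamma>0$. There the neutral stream functions are harmonic. Up to a nonzero factor they equal $(r^{-m_j}+o(1)\,r^{m_j})e^{im_j\vartheta}$ as $R_1\to\infty$. We fix $R_1$ so large that their radial parts do not vanish at any complex point with $r^2=\pm im_l\Gamma$, $l\le N$.

**Step 3: viscosity and a wall.** In sector $m$,

$$L_Uw=im\Omega\,w-2\Omega\,w_\vartheta e_r+\zeta\,w_re_\vartheta .$$

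On divergence-free $L^2$ fields, the first term is bounded and skew. The other two are compact, because $w_r=-im\chi/r$ gains a derivative and $\Omega$ is compactly supported in $(0,\infty)$.

The resolvents of $1-\nu\Delta+im\Omega$ are uniformly bounded and converge strongly as $\nu\to0$. Their products with the compact part converge in norm. Thus the relevant eigenvalues and eigenvectors of $\mathcal A$ converge in each sector, as do the inverses in sectors with no neutral mode.

Large sectors are stable uniformly in $\nu$. If $\mathcal Aw=-\lambda w$ and $\omega=\operatorname{curl}w$, then

$$(1+\operatorname{Re}\lambda)\|\omega\|\le\|\zeta'w_r\|\le Cm\|\chi/r^2\|\le \frac{Cm}{m^2-1}\|\omega\| .$$

For smooth data the convergence holds in every Sobolev norm. To see this, take the curl of the equation or of its adjoint. The principal operator is $1\pm im\Omega-\nu\Delta$, which is invertible on each $H^k$ uniformly in $\nu$, and the remaining terms have lower order. Induction on $k$ gives uniform bounds, and interpolation gives convergence.

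For fixed $\nu$, restrict to the disc of radius $R\to\infty$ with no-slip conditions. This is a Galerkin approximation, by nested subspaces, of a coercive operator plus a compact one. The eigenvalues converge, and so do the eigenvectors and the inverses in non-neutral sectors, in $H^1$.

In both limits the spectral gap persists, and Brouwer's theorem again provides neutral parameters. Neutral parameters of each problem accumulate only at neutral parameters of the preceding one. So any open condition that holds for all neutral inviscid flows can be carried to a neutral viscous flow in a disc.

**Step 4: the effect of changing the vortex.** Write $m_{-j}=-m_j$, and denote the complex neutral stream functions by $\chi_j(r)e^{im_j\vartheta}$, $1\le|j|\le N$. Let $E$ be spanned by the real parts of the first $D$ of them.

In the viscous disc, the implicit function theorem solves

$$(\mathcal A+L_V)w+w\cdot\nabla w+\varphi\,\mathsf b=0,\qquad\langle w,\psi\rangle=a \tag{7}$$

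for $w(a,V)$ and $\mathsf b(a,V)$ near zero. We have $\mathsf b(0,V)=0$. We also have $\mathsf b(a,0)=O(|a|^3)$, because no sum $m_j+m_k$ is a neutral wavenumber.

Define $w_2(a)$ and $\Psi_i(a)$ by

$$\mathcal Aw_2=-\varphi a\cdot\nabla\varphi a,\qquad \mathcal A^*\Psi_i=-L^*_{\varphi a}\psi_i .$$

These equations involve only non-neutral sectors. Differentiate (7) in $V$ and test with $\psi_i+\Psi_i(a)$. The variations of the linear and quadratic parts of $\mathsf b_i$ are

$$T^1_i(V)=-\langle L_V\varphi a,\psi_i\rangle,\qquad T^2_i(V)=-\langle L_V\varphi a,\Psi_i(a)\rangle-\langle L_Vw_2(a),\psi_i\rangle .$$

We claim that $V\mapsto(T^1,\,T^2|_E)$ is onto the space of pairs consisting of a linear map on $\mathbb R^{2N}$ and a quadratic map from $E$ to $\mathbb R^{2N}$. Here $V$ ranges over fields $\nabla^\perp v$ with $v\in C_c^\infty(\mathcal Z)$.

These formulas also make sense for $\nu=0$ in the plane, and by Step 3 they converge in both limits. Surjectivity is an open condition, so it suffices to prove it in the inviscid case.

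**Step 5: separation by poles.** Let $\chi_a$, $\Theta_i$, and $\Theta_i^1$ be the stream functions of $\varphi a$, $\psi_i$, and $\Psi_i(a)$. The adjoint equation and (6) give, up to a constant,

$$\Theta_i=\frac{\chi_i(r)\,e^{-im_i\vartheta}}{1+im_i\Omega(r)} .$$

On $\mathcal Z$ the fields $U$, $\varphi a$, and $w_2$ are irrotational. For $w_2$ this follows by taking the curl of its equation. Integrating by parts, $-T_i^1$ and $-T_i^2$ are the integrals of $v$ against

$$G_i^1=\Delta(\varphi a\cdot\nabla\Theta_i),\qquad G^2_i=\Delta(\varphi a\cdot\nabla\Theta^1_i+w_2\cdot\nabla\Theta_i).$$

On $\mathcal Z$, the equation for $\Psi_i$ reads

$$(1-\Omega\,\partial_\vartheta)\Theta_i^1=\varphi a\cdot\nabla\Theta_i+\text{a harmonic function}.$$

All these functions continue meromorphically in $\log r$. Choose $r_i$ with $r_i^2=-im_i\Gamma$. By Step 2, $\Theta_i$ has a simple pole at $r_i$, and it is regular at $r_l$ for $l\ne i$.

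Consider the part of $\Theta^1_i$ that comes from mode $j$ of $a$. The operator on the left multiplies it by $1-i(m_j-m_i)\Omega$, which equals $-im_j\Omega(r_i)$ at $r_i$. The radial velocity of that mode is $-im_j\chi_a/r$. So the leading singularity of $\Theta^1_i$ at $r_i$ is that of $\chi_a\,\partial_r\Theta_i/(r\Omega)$. At the other points $r_l$, the pole of $\Theta_i^1$ is at most simple.

It follows that, with nonzero constants,

$$G^1_i\sim\frac{c\,e^{-im_i\vartheta}\,\partial_\vartheta\chi_a(r_i,\vartheta)}{(r-r_i)^4},\qquad G^2_i\sim\frac{c'\,e^{-im_i\vartheta}\,\partial_\vartheta\big(\chi_a^2\big)(r_i,\vartheta)}{(r-r_i)^5}.$$

At $r_l$ with $l\ne i$, the function $G_i^1$ is regular and $G_i^2$ has a pole of order at most 4.

If surjectivity failed, a nontrivial linear combination of the coefficients of the $G^1_i$ and the $G^2_i|_E$, as polynomials in $a$, would vanish identically. Examine its fifth-order pole at $r_i$. For $1\le j\le k\le D$, the harmonic $e^{i(m_j+m_k)\vartheta}$ of $\chi_a^2$ occurs only in the monomial $a_ja_k$, because $m_{j+1}>4m_j$. Its coefficient is nonzero by Step 2. Hence no quadratic coefficient appears in the combination.

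The fourth-order pole at $r_i$ and the harmonics $e^{im_j\vartheta}$ then exclude the linear coefficients. The claim follows.

**Step 6: the wall shear is nonzero.** Outside the support of $U$, the stream function $\chi$ of a neutral mode or adjoint mode satisfies $(1-\nu\Delta)\Delta\chi=0$. Put $\omega=\Delta\chi$, so that $P=\chi-\nu\omega$ is harmonic. Fix a radius $r_0>2R_1$.

In the inviscid problem $P(r_0)\ne0$, by uniqueness for the ordinary differential equation (6). So for small fixed $\nu$, $P(r_0)$ stays away from zero as $R\to\infty$, while $\omega(r_0)$ stays bounded.

The wall shear is $\omega(R)$. If it vanished, we would have $P(R)=0$ and $P'(R)=-\nu\omega'(R)$. Solving inward from $R$ would give

$$|P(r_0)|\le CR^{m+1}|\omega'(R)|,\qquad |\omega(r_0)|\ge e^{cR}|\omega'(R)| .$$

This is impossible for large $R$. Hence every mode and every adjoint mode has nonzero wall shear. Fix such $\nu$ and $R$, with $R$ rational.

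**Step 7: conclusion.** The $m_j$ have the same parity, so $\alpha_-=\varsigma\alpha_+$ and $\beta_-=\varsigma\beta_+$ for one sign $\varsigma$. Put $\alpha=\alpha_+$ and $\beta=\varsigma\beta_+$. The vector $\beta$ has a nonzero component in mode $N$, so $\beta\notin E$.

Rotating $E$ preserves the claim of Step 4. After a rotation $\alpha|_E\ne0$, and we choose coordinates on $E$ in which it is the first coordinate.

Choose $V_0$ with $T^1(V_0)=0$ and $T^2(V_0)|_E=Q_*$, and set $Q=T^2(V_0)$. Since $T^1$ is onto, there is a curve $V_\varepsilon=\varepsilon V_0+O(\varepsilon^2)$ along which the linear part of $\mathsf b$ vanishes. Put $U_\varepsilon=U+V_\varepsilon$.

The fields $\partial_aw(0,V_\varepsilon)$ span a $2N$-dimensional kernel. This exhausts the spectrum near zero, which proves (1). Statement (2) holds because surjectivity of $T^1$ is open.

Pair the quadratic part of (7) with the new dual basis. This gives $-\langle\varphi a\cdot\nabla\varphi a,\psi\rangle=\varepsilon Q(a)+O(\varepsilon^2)$. Replacing $\varphi$ by $\varphi/\varepsilon$ and $\psi$ by $\varepsilon\psi$ removes the factor $\varepsilon$ and leaves the products $\beta_\pm\otimes\alpha_\mp$ unchanged. This proves (3). ∎

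### A.3. A Linear Estimate That Is Uniform in $n$

Fields are extended by zero outside $\mathcal D_n$ and vanish for $t\le0$. For a Hilbert space $X$ of fields on a cell, define

$$\|w\|_{X,T}=\sup_k\ \sup_{t\le T}\ \|w\|_{H^1(t-1,\,t;\,X(C_k))}.$$

A force is a sum $\sum_kF_k$ with $F_k\in H^1(C_k)^*$, and $\|F\|_{*,T}$ is the corresponding norm. Multiplication maps $H^{3/4}\times H^{3/4}$ into $H^{1/2}$, and $H^1$ on a time interval is an algebra. Hence

$$\|w\otimes w'\|_{H^{1/2},T}\le C\|w\|_{H^{3/4},T}\|w'\|_{H^{3/4},T}. \tag{8}$$

Let the domain be $\mathcal D_n$, possibly with posts removed. Assume that the posts avoid strips of fixed width around the lines between cells. Let $\mathfrak a(w,v)$ be $\nu\int\nabla w:\nabla v$ plus bounded lower-order terms that act within single cells. Write $|||w|||_\lambda=|\lambda|^{1/2}\|w\|+\|w\|_{H^1}$.

**Lemma 1.** Suppose that for $\operatorname{Re}\lambda\ge-\kappa$, with $\kappa>0$, the problem $\lambda\langle w,v\rangle+\mathfrak a(w,v)=F(v)$, $v\in\mathcal V$, is uniquely solvable with

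$$|||w|||_\lambda\le C\sup_v|F(v)|/|||v|||_\lambda . \tag{9}$$

Then a force in cell $l$ produces a solution whose norm $|||\cdot|||_\lambda$ on cell $k$ is at most $Ce^{-c|k-l|}\|F_l\|$. The solution of $\langle\partial_tw,v\rangle+\mathfrak a(w,v)=F(v)$ satisfies

$$\|w\|_{H^1,T}\le C\|F\|_{*,T}.$$

The constants depend only on $\kappa$, the constant in (9), the bounds on $\mathfrak a$, and the sizes of the cells and strips.

*Proof.* We use the conjugation of Combes and Thomas (1973). Every $w\in\mathcal V$ equals $\nabla^\perp\chi$, where $\chi\in H^2_0(\mathcal D_n)$ is constant on each post. The channel has bounded height, so $\|\chi\|\le C\|w\|\le C\|\nabla w\|$.

Let $\theta(x_1)$ be a smoothed version of $|k-l|$ that varies only in the strips. Multiplying stream functions by $e^{\pm c\theta}$ preserves $\mathcal V$. Conjugating by this multiplication changes the form by at most $Cc\,|||w|||_\lambda|||v|||_\lambda$. For small $c$, estimate (9) survives, which gives the spatial decay.

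Split $F$ into pieces supported in one cell and in a time interval of bounded length. The resolvent is bounded and holomorphic for $\operatorname{Re}\lambda>-\kappa$. By the Paley–Wiener theorem and Plancherel's identity, each piece produces a causal solution that decays exponentially in time. The same is true of its time derivative. Summing the pieces proves the lemma. ∎

The Stokes form with bounded nonnegative damping satisfies (9) by coercivity, whatever the posts.

### A.4. From the Channel to the Lattice

Take $h_\tau,J_\tau,\eta_0$ from Proposition 1 for the data of Proposition 2. Fix $\varepsilon$ so small that the errors in Proposition 2(3) are much smaller than $\eta_0$ on the relevant bounded set of amplitudes. Place a copy of $U_\varepsilon,\varphi,\psi$ in each disc, and let $\mathfrak a$ be the form of $\mathcal A$ on $\mathcal D_n$. In this section $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ and are uniform in $n$, $k$, and $t$.

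**What crosses a neck.** At a neck with center $p$, let

$$\Lambda_p(v)=\delta^{-1}\int_{\{x_1=p_1\}}v_2\,dx_2,\qquad \|v\|_p=\|\nabla v\|_{L^2(B(p,3\delta))}.$$

On that vertical line, $v$ vanishes outside $B(p,2\delta)$. Rescaled trace and Poincaré inequalities give $|\Lambda_p(v)|\le C\|v\|_p$.

Let $\varphi a$ be a mode in the disc $B_k$, with pressure $\pi$. Integration by parts gives

$$\mathfrak a(\varphi a,v)=\int_{\partial B_k}(\nu\,\partial_{\mathbf n}\varphi a-\pi\mathbf n)\cdot v .$$

Only the arcs inside the necks contribute. On each arc the shear and the pressure are constant up to $O(\delta)$. The flux of $v$ through the arc is zero, since its stream function vanishes at both ends. The region between the arc and the vertical line has area $O(\delta^3)$. The contribution of the right or left neck is therefore

$$\nu\delta\,(\alpha_\pm\cdot a)\,\Lambda_p(v)+O(\delta^{3/2})|a|\,\|v\|_p . \tag{10}$$

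In the same way, its contribution to $\mathfrak a(w,\psi_k)$ is

$$\nu\delta\,\beta_\pm\,\Lambda_p(w)+O(\delta^{3/2})\|w\|_p . \tag{11}$$

Let $W_p$ solve $\int\nabla W_p:\nabla v=\Lambda_p(v)$ in the space $\mathcal V$ of the two discs and the neck that joins them. Then $c_\delta=\Lambda_p(W_p)=\|\nabla W_p\|^2$ is bounded above. It is bounded below by testing with a rescaled bump in $B(p,\delta)$.

Any weak limit of $W_p$ lies in the space $\mathcal V$ of the two separate discs and is orthogonal to that space. Hence $\|W_p\|_{L^2}\to0$. Near the two adjacent necks, $W_p$ is a uniformly smooth Stokes flow in the disc. Consequently

$$\mathfrak a(W_p,v)=\nu\Lambda_p(v)+o(1)\|v\|_{H^1(\text{nearby cells})}. \tag{12}$$

Define $\mu=\nu c_\delta\delta^2$.

**The other modes decay.** Let $\Pi w=\sum_k\varphi_k\langle w,\psi_k\rangle$. We verify (9) for $\mathfrak a+\Pi$, uniformly for small $\delta$. For large $|\lambda|$ this follows from coercivity.

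For bounded $\lambda$, the operator $\lambda+\mathcal A+\Pi$ is invertible on each separate disc when $\operatorname{Re}\lambda\ge-\kappa$, with $\kappa$ small. Test the equation with the solution of the adjoint problem, disc by disc, for an arbitrary $L^2$ right side. That solution is bounded in $H^2$, and $\|w\|_{L^2(\text{arc})}\le C\delta^{1/2}\|w\|_p$. The part of $w$ outside the discs has norm $O(\delta)\|\nabla w\|$. Thus

$$\|w\|\le C\|F\|_{\mathcal V^*}+C\delta^{1/2}\|\nabla w\| .$$

Gårding's inequality $\|\nabla w\|\le C(\|F\|_{\mathcal V^*}+\|w\|)$ and the Fredholm alternative give (9).

**The force.** By Proposition 2(2), choose $V_\tau$ with

$$-\langle L_{V_\tau}\varphi a,\psi\rangle=J_\tau a-\sum_{\text{necks of the cell}}\beta_\pm(\alpha_\pm\cdot a).$$

Choose smooth forces $g_\tau$, compactly supported in the disc, with $\langle g_\tau,\psi\rangle=h_\tau$. In cell $k$ put $V=V_{\tau(k)}$, $g=g_{\tau(k)}$, and $\bar U=U_\varepsilon+\mu V$.

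Let $\gamma(t)$ rise smoothly from 0 at $t=0$ to 1 at $t=1$, and be constant elsewhere. Define

$$f=\gamma'\bar U+\gamma(1-\nu\Delta)\bar U+\gamma^2\,\bar U\cdot\nabla\bar U+\mu^2\gamma(t-1)\,g .$$

This force is supported inside the discs, depends only on the type, and is constant for $t\ge2$.

**Lemma 2.** For small $\delta$ there are $\eta_2,C_2>0$, independent of $n$, $z$, and $T$, such that the following holds. Let $\tilde u$ solve (2) from rest up to time $T$, with force $f+e$ and $\|e\|_{*,T}\le\eta_2$. Then $\|\tilde u\|_{H^1,T}\le C_2$. The amplitudes $a_k=\mu^{-1}\langle\tilde u-\gamma\bar U,\psi_k\rangle$ satisfy the hypotheses of Proposition 1 in the slow time $\mu(t-2)$.

*Proof.* The difference $w=\tilde u-\gamma\bar U$ solves

$$\partial_tw+(1-\nu\Delta)w+\gamma L_{\bar U}w+w\cdot\nabla w=\mu^2\gamma(t-1)g+e .$$

First consider $t\le1$. Apply the proof of Lemma 1 to the damped Stokes form on a line $\operatorname{Re}\lambda=\lambda_0$. With the weight $e^{-\lambda_0t}$, the solution operator gains a factor $\lambda_0^{-1/2}$ as a map into $L^2$. Since $\|L_{\bar U}w\|_*\le C\|w\|_{L^2}$, a large fixed $\lambda_0$ absorbs this term.

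By (8) and continuity in time, $\|w\|_{H^1,1}\le C\eta_2$. We may therefore move $(1-\gamma)L_{\bar U}w$ into $e$. We choose $\eta_2$ last, so that the new $e$ is $o(\mu^2)$. For all $t\le T$,

$$\partial_tw+\mathcal Aw=-\mu L_Vw-w\cdot\nabla w+\mu^2\gamma(t-1)g+e . \tag{13}$$

For the neck $p$ between cells $k$ and $k+1$, put $j_p=\alpha_+\cdot a_k+\alpha_-\cdot a_{k+1}$. Write

$$w=\mu\Big(\sum_k\varphi_ka_k-\delta\sum_pj_pW_p\Big)+\tilde w . \tag{14}$$

Assume for the moment that up to some time $T'\le T$,

$$\|a\|_{T'}\le C_1,\qquad\|\tilde w\|_{H^1,T'}\le\mu\delta . \tag{15}$$

Here $\|a\|_{T'}$ is the supremum of the $H^1$ norms of the $a_k$ over unit time intervals, and $C_1=C_0+1$.

Then $\|w\|_p=O(\mu\delta)$ and $\Lambda_p(w)=-\mu\delta c_\delta j_p+\Lambda_p(\tilde w)$. Test (13) with $\psi_k$ and use (11). In the $H^1$ norm on unit time intervals,

$$\begin{aligned}\mu^{-1}a_k'={}&\gamma(t-1)h_{\tau(k)}+J_{\tau(k)}a_k-\langle\varphi a_k\cdot\nabla\varphi a_k,\psi\rangle\\&+\beta_+(\alpha_-\cdot a_{k+1})+\beta_-(\alpha_+\cdot a_{k-1})+O\Big(\frac{\|\tilde w\|_{H^1,T'}}{\mu\delta}\Big)+o(1).\end{aligned} \tag{16}$$

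In particular $\|a'\|_{T'}=O(\mu)$.

Now insert (14) into (13) and add $\Pi\tilde w$ to both sides. By (10) and (12), applying $\mathfrak a$ to the bracket in (14) gives a force of size $o(\delta)$. The definition of $a$ gives $\Pi\tilde w=\mu\delta\sum_pj_p\Pi W_p=o(\mu\delta)$. All remaining terms are $O(\mu^2)=o(\mu\delta)$.

Lemma 1 for $\mathfrak a+\Pi$ yields $\|\tilde w\|_{H^1,T'}=o(\mu\delta)$. So for $t\ge2$, equation (16) is (3) with error below $\eta_0$, and $a_k=O(\mu)$ for $t\le 2$. Proposition 1 gives $|a_k|\le C_0$.

Both bounds in (15) have been strictly improved. They hold at $T'=0$, so by continuity they hold up to $T$. ∎

From now on $\delta$ is fixed.

### A.5. From Forces to Posts, and Proof of Theorem 1

Remove from $\mathcal D_n$ thin strips around the lines between cells, disjoint from the support of $f$. Call the remainder $\mathcal O$. Take a grid of spacing $\ell$ that divides $2R$. At the center $x_j$ of each grid square contained in $\mathcal O$, place a post of radius $\ell e^{-\Lambda}$, where $\Lambda=4\pi\nu/\ell^2$. Denote this radius by $\varrho$.

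The computation below is the one behind Allaire's (1991) homogenization theorem. We include it because our posts slide.

**Two local fields.** Let $\xi$ be a smooth cutoff equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\infty)$. For $y=x-x_j$, $|y|\ge\varrho$, and $b\in\mathbb R^2$, define

$$Z_j[b]=\nabla^\perp\Big\{\xi\big(\tfrac{|y|}\ell\big)\,(b\cdot y^\perp)\Big(1-\frac{\varrho^2}{|y|^2}-\frac{\log(|y|/\varrho)}\Lambda\Big)\Big\},$$

$$Y_j[b]=\nabla^\perp\Big\{\xi\big(\tfrac{|y|}\ell\big)\,(b\cdot y^\perp)\Big(1+\frac{1-\varrho^2/|y|^2}{2\Lambda}-\frac{\log(|y|/\varrho)}\Lambda\Big)\Big\}.$$

On the post, $Y_j[b]=b$, and $Z_j[b]$ is $2-1/\Lambda$ times the tangential part of $b$. Extend $Y_j[b]$ into the post by $b$, and extend $Z_j[b]$ smoothly at scale $\varrho$.

For $\varrho<|y|<\ell/4$, each field is a constant plus a potential dipole plus a Stokeslet of force $4\pi\nu b/\Lambda=\ell^2b$. Cut off the Stokeslet pressure with $\xi$ as well. Then each field $X$ satisfies

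$$\nu\int\nabla X:\nabla v=-\int H_j\cdot v$$

for all divergence-free $v$ that vanish on the post. Here $H_j$ is supported in $\ell/4\le|y|\le\ell/2$, with $|H_j|\le C|b|$ and $\int H_j=\ell^2b$.

Set $Z=\sum_jZ_j[f(t,x_j)]$, and let $f_\ell$ be the sum of the corresponding $H_j$. **The wall motion in Theorem 1 is the trace of $Z$.** It is tangential, depends only on the type, and is constant for $t\ge2$.

As $\ell\to0$, direct integration gives $Z\to0$ in $W^{1,8/5}\subset H^{3/4}$ on each cell. The fields $f_\ell$ are bounded and converge weakly to $f$, so $f_\ell\to f$ in $(H^1)^*$ on each cell. The same holds for their time derivatives.

**Convergence of the linear problems.** Let $S_\ell$ be the solution operator of the undamped time-dependent Stokes problem with posts, with zero boundary values. Let $S$ be the solution operator without posts and with damping $1_{\mathcal O}$.

**Lemma 3.** As $\ell\to0$, uniformly in $n$ and $T$,

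$$\|(S_\ell-S)(g+\operatorname{div}G)\|_{H^{3/4},T}\le o(1)\big(\|g\|_{L^2,T}+\|G\|_{H^{1/2},T}\big).$$

*Proof.* By Lemma 1 and interpolation, the block of either resolvent from cell $l$ to cell $k$, as a map into $H^{3/4}$, has norm at most $Ce^{-c|k-l|}(1+|\lambda|)^{-1/8}$. By the summation in Lemma 1, it suffices to prove that these blocks converge for bounded $\lambda$, uniformly in $n$ and $l$.

Suppose not, and translate so that $l=0$. Along a subsequence, $\lambda$ converges, and the channels converge to a finite or infinite channel. The forces converge strongly in $(H^1)^*$, by compact embedding. The solutions $w_\ell$ with posts converge weakly in $H^1$ to some $w$.

Let $v$ be a smooth, compactly supported, divergence-free test field. Subtract $\sum_jY_j[v(x_j)]$, which is bounded in $H^1$ and tends weakly to zero. The result is $O(\varrho)$ on each post. Cut off its stream function at scale $\varrho$, after subtracting a constant, to make it vanish there. This last change tends to zero in $H^1$.

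Testing with the corrected field adds the term $\sum_j\int H_j\cdot w_\ell$ to the equation. This term converges to $\int_{\mathcal O}w\cdot v$. Hence $w$ solves the damped problem in the limiting channel, which has only one solution in $\mathcal V$.

The solutions without posts have the same weak limit. Both sequences converge in $H^{3/4}$ on each cell, by Rellich's theorem. This is a contradiction. ∎

**Proof of Theorem 1.** Let $u$ be the solution of (1) with this wall motion and with the optional body force $F$. Extend it into the posts by $Z$. Then

$$u=Z+S_\ell\big(f_\ell-\partial_tZ-\operatorname{div}(u\otimes u)+F\big).$$

Define

$$\tilde u=S\big(f-\operatorname{div}(u\otimes u)\big).$$

Choose $C_3$ so that the bound of Lemma 2 implies $\|\tilde u\|_{H^{3/4},T}\le C_3$. Suppose that $\|u\|_{H^{3/4},T}\le C_3+2$.

By (8), Lemmas 1 and 3, and the convergence of $Z$ and $f_\ell$, the norm $\|u-\tilde u\|_{H^{3/4},T}$ is as small as we wish once $\ell$ and $\eta$ are small. This holds uniformly in $n$, $z$, and $T$.

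The field $\tilde u$ solves (2) with the additional force

$$e=\operatorname{div}(\tilde u\otimes\tilde u-u\otimes u)+(1-1_{\mathcal O})\,\tilde u .$$

The second term is small in $L^2$ on each cell when the strips are thin, because $H^{3/4}\subset L^4$. Choose first the strips, and then $\ell$ and $\eta$, so that $\|e\|_{*,T}\le\eta_2$ and $\|u-\tilde u\|_{H^{3/4},T}\le1$.

Lemma 2 now gives $\|u\|_{H^{3/4},T}\le C_3+1$. This norm is continuous in $T$ and vanishes at $T=0$. The bound therefore holds for all time, and so does the conclusion of Lemma 2.

By Proposition 1, $\mathsf{out}(a_k)$ is at least $3/4$ for an accepted input, and at most $-3/4$ for a rejected one, once $t\ge2+C_0(n+T(z))/\mu$. By the definition of $a_k$,

$$\mathsf{out}(a_k)=\int\tilde u\cdot\Phi_k-c_{\tau(k)},$$

where $\Phi$ is a fixed linear combination of the $\psi_i$ and $c_\tau$ depends only on the type.

Finally, replace $\tilde u$ by $u$, replace $\Phi$ by a rational step function supported in the fluid, and replace $c_\tau$ by rational numbers. Since $u$ is bounded in $L^2$ on each cell, these changes can be made to total less than $1/4$, after decreasing $\ell$ and $\eta$ if necessary. This proves (4). ∎
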